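\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\N}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{center}
{\Large Adjoint Equations and Optimality Systems for SPDE with Locally
Monotone Coefficients:\\ Solvability below Square Integrability}
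\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider controlled stochastic partial differential equations (SPDE) with a
differentiable, locally strongly monotone drift of polynomial growth and a
differentiable Lipschitz noise. Without exponential moments or smallness
conditions, we prove that the adjoint equation has an adapted solution $(v,Z)$
for every control and every measurable terminal value. The process $v$ is
square integrable, and $Z$ is integrable to every power $s<2$. The power $2$
cannot be reached, already for the two-dimensional Navier--Stokes equations,
and the solutions are not unique.

For semilinear equations controlled by an additive force we solve the coupled
optimality system in the same class, on any finite horizon. Here the control
set is compact, or else closed, bounded and convex with a linear force and a
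quadratic control cost. In the second case, if the control operator is
injective, the extremal controls are dense among all admissible controls.
The results come from a nonlinear version of Dudley's representation theorem.
\end{abstract}

\section{Introduction}
Fix a horizon $T>0$ and a Gelfand triple $V\subset H\subset V'$. We are
concerned with the controlled SPDE
\begin{equation}\label{state}
du(t)=B(t,u(t),\Phi(t))\,dt+\Xi(t,u(t))\,dW(t),\qquad u(0)=u_0,
\end{equation}
where $W$ is a cylindrical Wiener process and $\Phi$ is the control. The drift
$B$ includes the principal part of the equation and is locally monotone in the
sense of Liu and R\"ockner \cite{LR}. The cost to be minimized is
\begin{equation}\label{cost}
\mathcal{J}(\Phi)=\E\Big[\int_0^T\mathcal{L}(u(t),\Phi(t))\,dt
+\mathcal{K}(u(T))\Big].
\end{equation}
The maximum principle describes optimal controls through the backward SPDE
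\begin{equation}\label{adj}
-dv=\big(B_u^*v+\Xi_u^*Z+\nabla_u\mathcal{L}\big)dt-Z\,dW,\qquad
v(T)=\nabla\mathcal{K}(u(T)),
\end{equation}
whose coefficients are evaluated along $(u,\Phi)$. Local monotonicity bounds
$B_u$ from above by an unbounded process $\rho(u(t))$. The integral
$\int_0^T\rho(u)\,dt$ has polynomial moments, whereas the energy method for
(\ref{adj}) needs exponential ones. We ask whether (\ref{adj}), and the
optimality system built on it, can be solved without them.

The question comes from Coayla-Teran \cite{CT}. Following Breckner \cite{Br},
that paper obtains exponential moments from a bounded and sufficiently small
noise. In its Theorem 4.2 it also proposes to solve the adjoint equation
without them, by stopping the state at increasing levels and pasting the
solutions on the events where no stopping occurs. This works for forward
equations. The value of a backward solution, however, is an average over all
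futures, so the solutions for two levels need not agree on those events.

Other works avoid the difficulty through their hypotheses. Benner and Trautwein
\cite{BT} put a stopping time in the cost. Qiu, Tang and You \cite{QTY} and Liu
and Zhu \cite{LZ} treat locally monotone backward equations with bounded
terminal values; Remark 2.3 of \cite{LZ} attributes this restriction to the
lack of a stopping argument. Recent results for unbounded random coefficients
\cite{XXXY,ZLHF} are set in weighted spaces. For coupled forward--backward
systems, the classical theory asks for a short horizon, for monotonicity, or
for a nondegenerate Markovian structure \cite{MY}.

Under the conditions {\bf A1}--{\bf A4} and {\bf H1} of Section 2 we prove the
following.
\begin{enumerate}
\item For every control and every measurable terminal value, the adjoint
equation has a solution with $v\in L^2$ and $Z\in L^s$ for all $s<2$, on
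$\Omega\times[0,T]$. One may even prescribe $v(0)$. For integrable data the
solution obeys a weak $L^1$ estimate with an absolute constant
(Theorem \ref{thadj}).
\item The value $s=2$ is excluded by an example with the two-dimensional
Navier--Stokes equations and a linear noise (Proposition \ref{sharp}).
\item For semilinear equations with an additive control force (conditions
{\bf A5} and {\bf A6}), the whole optimality system is solvable in the same
class. For a quadratic control cost with an injective control operator, and for
bang-bang controls, every admissible control is a limit of extremal controls
(Theorem \ref{thext}).
\item For convex problems with a linear state equation and additive noise, an
extremal with $Z\in L^2$ is optimal (Proposition \ref{rigid}). So $2$ is the
critical exponent for the density as well as for the existence.
\end{enumerate}
We do not prove that a given optimal control is itself an extremal. The third
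result shows that a necessary condition of this kind, in the cases covered,
excludes no open set of controls unless it says more about the adjoint process.

Our main tool, Theorem \ref{rep}, solves nonlinear and path dependent backward
equations with both end values given. The case of zero drift, without
integrability statements, is Dudley's theorem \cite{D}, whose
infinite-dimensional version is due to Ondrej\'at and Veraar \cite{OV}. Our
building block is the classical doubling strategy \cite{HK}. It is also known
that limits of martingales can acquire a drift; see for instance \cite{CS}. We
use many short doubling strategies to cancel the error of an approximate
solution, and we iterate as in convex integration \cite{DS}. Concentrating the
corrections in time, so that they are small in subcritical norms, is an idea
used by Cheskidov and Luo \cite{CL} for deterministic fluids.

Section 2 fixes the notation and the hypotheses. Section 3 contains the
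representation theorem and the estimates behind it. The adjoint equation is
treated in Section 4 and the optimality system in Section 5.

\section{Notation}
The spaces $V\subset H\subset V'$ are separable Hilbert spaces with dense
continuous embeddings. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm
and product of $H$, and $\langle\cdot,\cdot\rangle$ for the duality between
$V'$ and $V$. The process $W$ is a cylindrical Wiener process on a separable
Hilbert space $U\neq\{0\}$, and $(\F_t)$ is its augmented natural filtration.
The Hilbert--Schmidt operators from $U$ to $H$ form the space $L_2$, with norm
$\|\cdot\|_2$. We put $\T=[0,T]$. All processes, including the elements of
$L^p(\Omega\times\T;\cdot)$, are progressively measurable. The letter $c$
denotes absolute constants.

Let $\Oo_1$ be a nonempty Borel subset of a separable Hilbert space $\Oo$. The
set $\mathcal{U}$ of admissible controls consists of all $\Oo_1$-valued
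processes. We take $u_0\in H$. The coefficients $B$ and $\Xi$ are jointly
measurable and may depend progressively on $(t,\omega)$. For constants
$\theta>0$ and $K,k\geq1$, set
\[
\rho(u)=K(1+\|u\|_V^2)(1+\|u\|^k).
\]
The following conditions are assumed for all $(t,\omega)$ and $\Phi\in\Oo_1$.
\begin{enumerate}
\item[{\bf A1})] (Differentiability) The maps $B(t,\cdot,\Phi):V\to V'$ and
$\Xi(t,\cdot):H\to L_2$ are G\^ateaux differentiable, with
$\|\Xi(t,0)\|_2\leq K$ and $\|\Xi_u(t,u)h\|_2\leq K\|h\|$.
\item[{\bf A2})] (Local monotonicity)
\[
2\langle B(t,u+h,\Phi)-B(t,u,\Phi),h\rangle
\leq-\theta\|h\|_V^2+\rho(u)\|h\|^2.
\]
\item[{\bf A3})] (Growth) $\|B(t,u,\Phi)\|_{V'}^2\leq\rho(u)$.
\item[{\bf A4})] (Growth of the derivative)
\[
\|B_u(t,u,\Phi)h\|_{V'}^2\leq K(1+\|u\|^k)\|h\|_V^2+\rho(u)\|h\|^2.
\]
\item[{\bf H1})] The function $\mathcal{L}$ is measurable. The functions
$\mathcal{L}(\cdot,\Phi)$ and $\mathcal{K}$ are of class $C^1$ on $H$, and they
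and their gradients are bounded by $K(1+\|u\|^k)$.
\end{enumerate}

\begin{theorem}\label{fw}
For each $\Phi\in\mathcal{U}$, equation (\ref{state}) has a unique solution
$u_\Phi$ with paths in $C(\T;H)\cap L^2(\T;V)$. For every $p\geq1$,
\begin{equation}\label{mom}
\sup_{\Phi\in\mathcal{U}}\E\Big(\sup_{t\in\T}\|u_\Phi(t)\|^2
+\int_0^T\rho(u_\Phi)\,dt\Big)^p<\infty.
\end{equation}
If $g_n=B(\cdot,u_\Phi,\Phi_n)-B(\cdot,u_\Phi,\Phi)$ tends to zero in
$L^2(\Omega\times\T;V')$, then $u_{\Phi_n}\to u_\Phi$ in
$C(\T;H)\cap L^2(\T;V)$ in probability.
\end{theorem}
\begin{proof}
Conditions {\bf A2} and {\bf A3} at $u=0$ give the coercivity inequality
$2\langle B(t,h,\Phi),h\rangle\leq-\frac\theta2\|h\|_V^2+C(1+\|h\|^2)$.
Existence and uniqueness are therefore \cite[Theorem 1.1]{LR}. The It\^o
formula and the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities bound
all moments of $\sup_t\|u_\Phi\|^2+\int_0^T\|u_\Phi\|_V^2dt$, which gives
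(\ref{mom}). For $y_n=u_{\Phi_n}-u_\Phi$ and
$e(t)=\exp(-\int_0^t\rho(u_\Phi)dr)$, the same tools and {\bf A2} give
\[
\E\sup_{t}e(t)\|y_n(t)\|^2+\E\int_0^Te\,\|y_n\|_V^2dt
\leq C\,\E\int_0^T\|g_n\|_{V'}^2dt .
\]
Since $e(T)>0$ a.s., the last assertion follows.
\end{proof}

\begin{example}\label{ns}
Let $H$ and $V$ be the usual spaces of solenoidal fields, on a smooth bounded
planar domain with the no-slip condition or on the two-dimensional torus with
zero mean. Put $\mathsf{b}(u,h,v)=\int(u\cdot\nabla)h\cdot v$ and
\[
\langle B_0(u),v\rangle=-\nu(\nabla u,\nabla v)-\mathsf{b}(u,u,v),\qquad\nu>0.
\]
The derivative of this drift is given by
\begin{equation}\label{nsder}
\langle B_u(u)h,v\rangle=-\nu(\nabla h,\nabla v)
+\mathsf{b}(u,v,h)+\mathsf{b}(h,v,u).
\end{equation}
By the inequality $\|u\|_{L^4}^2\leq C\|u\|\|u\|_V$, the sum of $B_0$ and any
control force bounded in $V'$ satisfies {\bf A2}--{\bf A4} with $k=2$. The
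conditions also allow quasilinear drifts $\operatorname{div}a(\nabla u)$ on
$H_0^1$, where $a\in C^1$ has a bounded and uniformly elliptic derivative.
\end{example}

\section{Formulation of a Two-Point Problem and Estimates}
In this section we work in either of two settings.
\begin{enumerate}
\item[{\bf I})] $D$ is a separable Banach space, continuously and densely
embedded in $H$, and $2\leq m<\infty$. We put $\A=0$ and $\varrho=1$.
\item[{\bf II})] $D=V$, $m=2$, and $\A(t):V\to V'$ is a progressively
measurable family of linear operators such that
\begin{equation}\label{Aass}
\begin{aligned}
2\langle\A v,v\rangle&\leq-\theta\|v\|_V^2+\varrho\|v\|^2,\\
|\langle\A v,h\rangle|^2&\leq\|v\|_V^2
\big(\kappa\|h\|_V^2+\varrho\|h\|^2\big).
\end{aligned}
\end{equation}
Here $1\leq\kappa\leq\varrho$ are processes with $\sup_t\kappa(t)<\infty$ a.s.
and $\E\int_0^T\varrho\,dt<\infty$. In particular
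$\|\A v\|_{V'}^2\leq C\varrho\|v\|_V^2$.
\end{enumerate}
We fix an orthonormal basis $(e_j)$ of $H$ whose span is a dense subspace of
$D$. The orthogonal projection onto
$H_l=\operatorname{span}\{e_1,\dots,e_l\}$ is denoted by $\Pi_l$.

\begin{definition}
Let $\Sp$ be the vector space of $H$-continuous processes
\begin{equation}\label{ito}
v(t)=v(0)-\int_0^t(\A v+a_v)\,dr+\int_0^tZ_v\,dW,
\end{equation}
with $a_v$ valued in $H$ and $Z_v$ in $L_2$, such that
\begin{align*}
\N{v}&:=\sup_{t\in\T}\|v(t)\|+\|a_v\|_{L^1(\T;H)}+\|Z_v\|_{L^2(\T;L_2)}
<\infty\quad\text{a.s.},\\
[v]_s^2&:=\E\|v\|_{L^m(\T;D)}^2+\E\|Z_v\|_{L^s(\T;L_2)}^2<\infty
\quad\text{for all }1\leq s<2.
\end{align*}
We give it the metric
$d(v,v')=\sum_{j\geq1}2^{-j}\min\{1,[v-v']_{2-1/j}\}$.
\end{definition}
The processes $a_v$ and $Z_v$ are determined by $v$. Note that $d$ controls
neither the drift nor the end values of $v$.

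Suppose that to each $v\in\Sp$ are assigned a process $\mathsf{F}[v]$ with
paths in $L^1(\T;H)$ and an $\F_T$-measurable $H$-valued variable
$\mathsf{G}[v]$. Given $x\in H$, we seek $v\in\Sp$ with
\begin{equation}\label{tp}
v(0)=x,\qquad a_v=\mathsf{F}[v],\qquad v(T)=\mathsf{G}[v].
\end{equation}
We introduce the random variables
\begin{align*}
\Res(v)&=\|x-v(0)\|+\|\mathsf{F}[v]-a_v\|_{L^1(\T;H)}+\|\mathsf{G}[v]-v(T)\|,\\
\Delta(v,v')&=\|\mathsf{F}[v]-\mathsf{F}[v']\|_{L^1(\T;H)}
+\|\mathsf{G}[v]-\mathsf{G}[v']\|.
\end{align*}
For $X\geq0$ let $\mathsf{e}_0(X)=\E(X\wedge1)$ and $\mathsf{e}_1(X)=\E X$. For
$\iota\in\{0,1\}$, we call $v\in\Sp$ \emph{$\iota$-regular} if $d(v_n,v)\to0$
implies $\mathsf{e}_\iota(\Delta(v_n,v))\to0$. Our only hypothesis on
$\mathsf{F}$ and $\mathsf{G}$ is that such points of continuity are dense:
\begin{enumerate}
\item[{\bf R}$_\iota$)] For every $v\in\Sp$ and $\eta>0$ there is an
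$\iota$-regular $v'$ such that $d(v,v')+\E\N{v-v'}<\eta$.
\end{enumerate}

\begin{theorem}\label{rep}
Let $\iota\in\{0,1\}$ and assume {\bf R}$_\iota$. Let $x\in H$ and
$\epsilon>0$, and let $\bar v$ be $\iota$-regular with
$\mathsf{e}_\iota(\Res(\bar v))<\infty$. Then (\ref{tp}) has a solution
$v\in\Sp$ with $d(v,\bar v)<\epsilon$. If $\iota=1$, it can be chosen so that
also
\begin{equation}\label{tail}
\PP(\N{v-\bar v}>\lambda)\leq\frac{c\,(\E\Res(\bar v)+\epsilon)}{\lambda},
\qquad\lambda>0.
\end{equation}
\end{theorem}

The proof needs three lemmas. The first one is a doubling strategy whose rounds
are so short that its subcritical norms have deterministic bounds.

\begin{lemma}\label{dbl}
Let $\beta$ be a real Brownian motion on $[0,1]$. There is a nonnegative
continuous local martingale $N(t)=1+\int_0^t\zeta\,d\beta$, adapted to $\beta$,
with $N(1)=0$ and
\[
\int_0^1N^m\,dt\leq C_m,\qquad\int_0^1|\zeta|^s\,dt\leq C_s\qquad\text{a.s.}
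\]
for all $1\leq m<\infty$ and $1\leq s<2$. The variable
$S=\sup N+\|\zeta\|_{L^2(0,1)}$ satisfies $\PP(S>\lambda)\leq4/\lambda$.
\end{lemma}
\begin{proof}
Let $r_j=1-2^{-j^2}$ for $j\geq0$, and let $\mathcal{N}$ be the standard normal
distribution function. Starting from $N(0)=1$, define
\[
N(t)=2N(r_j)\,\mathcal{N}\Big(\frac{\beta(t)-\beta(r_j)}{\sqrt{r_{j+1}-t}}\Big),
\qquad r_j\leq t<r_{j+1}.
\]
On this interval $N$ is a bounded martingale. Its limit $N(r_{j+1})$ is
$2N(r_j)$ if $\beta(r_{j+1})>\beta(r_j)$ and is zero otherwise. Hence $N$
vanishes a.s. from some $r_j$ on. On the same interval $N\leq2^{j+1}$ and
$|\zeta|\leq2^{j+1}(r_{j+1}-t)^{-1/2}$. Since $r_{j+1}-r_j\leq2^{-j^2}$,
summing over $j$ gives the two integral bounds.

For $\lambda\geq1$ let $\tau=\inf\{t:N(t)>\lambda\}\wedge1$. Then
$\E N(\tau)=1$, so $\PP(\tau<1)\leq1/\lambda$ and
$\E\int_0^\tau\zeta^2dt\leq\E N(\tau)^2\leq\lambda$. Therefore
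$\PP(S>2\lambda)\leq2/\lambda$. For $\lambda<1$ this bound is trivial.
\end{proof}

The second lemma concerns a damped equation. For it the usual method works,
because the damping absorbs the unbounded coefficient.

\begin{lemma}\label{damp}
In setting {\bf II}, let $g\in L^2(\Omega\times\T;V')$. There is a pair
$(\pi,\chi)$, with $\pi$ continuous in $H$, such that
\[
-d\pi=(\A\pi-\varrho\pi+g)\,dt-\chi\,dW,\qquad\pi(T)=0,
\]
and
\begin{equation}\label{dampest}
\E\sup_t\|\pi\|^2+\E\int_0^T\big(\|\pi\|_V^2+\varrho\|\pi\|^2
+\|\chi\|_2^2\big)dt\leq C_\theta\,\E\int_0^T\|g\|_{V'}^2dt.
\end{equation}
\end{lemma}
\begin{proof}
Put $I_n=1_{\{\varrho\leq n\}}$. The backward equation in $H_n$ with generator
$I_n\Pi_n(\A\pi-\varrho\pi+g)$ and terminal value zero is Lipschitz. It thus
has a square integrable solution $(\pi_n,\chi_n)$, see \cite{HP}. By
(\ref{Aass}),
\[
2\langle\A\pi-\varrho\pi+g,\pi\rangle
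\leq-\tfrac\theta2\|\pi\|_V^2-\varrho\|\pi\|^2+\tfrac2\theta\|g\|_{V'}^2.
\]
The It\^o formula and BDG give (\ref{dampest}) for $(\pi_n,\chi_n)$, with
$I_n\pi_n$ in place of $\pi_n$ under the integral.

Along a subsequence, $(I_n\pi_n,\chi_n)$ converges weakly to some $(\pi,\chi)$
for the Hilbert norm defined by that integral, and $\pi_n(0)$ converges weakly
in $H$ to some $\pi_0$. Moreover $(1-I_n)\pi_n\to0$ in
$L^1(\Omega\times\T;H)$. By the lemmas of Mazur and Fatou, the limit satisfies
(\ref{dampest}) with an essential supremum. Since $\E\int_0^T\varrho\,dt$ is
finite, the map $\pi\mapsto\langle\A\pi-\varrho\pi,e_j\rangle$ is bounded from
this Hilbert norm to $L^1(\Omega\times\T)$. Passing to the limit in each
coordinate, we get
\[
\pi(t)=\pi_0-\int_0^t(\A\pi-\varrho\pi+g)\,dr+\int_0^t\chi\,dW
\quad\text{a.e.},
\]
and the right side vanishes at $T$.

It remains to prove continuity. Let $J:V\to V'$ be the Riesz map. By
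(\ref{Aass}), $\A\pi=\kappa J\phi+\varrho\phi$ for a process $\phi$ with
$\kappa\|\phi\|_V^2+\varrho\|\phi\|^2\leq\|\pi\|_V^2$. So the drift of $\pi$ is
a sum $f_1+f_2$ with $f_1\in L^2(\T;V')$ and $f_2\in L^1(\T;H)$ a.s. The
pathwise solution of $\psi'+J\psi=f_2$, $\psi(0)=0$, lies in
$C(\T;H)\cap L^2(\T;V)$. Then $\pi-\psi$ has paths in $L^2(\T;V)$, drift in
$L^2(\T;V')$ and diffusion in $L^2(\T;L_2)$. Such a process has an
$H$-continuous version by \cite[Theorem I.3.1]{KR}.
\end{proof}

The third lemma is the main estimate. It realizes an arbitrary drift and
arbitrary end values, approximately, by a process close to zero in the metric
$d$.

\begin{lemma}\label{corr}
Let $x\in H$, let $f$ be a process with paths in $L^1(\T;H)$, and let $\xi$ be
$\F_T$-measurable with values in $H$. Put
$X=\|x\|+\|f\|_{L^1(\T;H)}+\|\xi\|$ and
\[
\Err(w)=\|w(0)-x\|+\|a_w-f\|_{L^1(\T;H)}+\|w(T)-\xi\|.
\]
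If $\mathsf{e}_\iota(X)<\infty$, then for every $\eta>0$ there is $w\in\Sp$
with $d(w,0)<\eta$, $\mathsf{e}_\iota(\Err(w))<\eta$ and
\begin{equation}\label{corrtail}
\PP(\N{w}>\lambda)\leq\frac{c\,\E(X\wedge\lambda)+\eta}{\lambda},
\qquad\lambda>0.
\end{equation}
\end{lemma}
\begin{proof}
Replace the data by $\Pi_lx$, $1_{\{\|f\|\leq l\}}\Pi_lf$ and
$1_{\{\|\xi\|\leq l\}}\Pi_l\xi$. This does not increase $X$. By dominated
convergence, the resulting change of $\Err$ is small for $\mathsf{e}_\iota$
when $l$ is large. So we may assume that the data are bounded and take values
in $H_l$, where the norms of $H$ and $D$ are equivalent. The constants $C$
below may depend on these data.

\emph{Step 1: doubling strategies on a grid.} Let $n\geq3$, $\delta=T/n$ and
$t_i=i\delta$. Let $W^1$ be one real coordinate of $W$. For $0\leq i<n$, the
clock $\sigma_i(t)=\delta^{-1}\int_{t_i}^t\varrho\,dr$ reaches $1$ no later
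than $t_{i+1}$. By the Dambis--Dubins--Schwarz theorem, until that moment
\[
\int_{t_i}^t(\varrho/\delta)^{1/2}\,dW^1=\beta_i(\sigma_i(t)),
\]
where $\beta_i$ is a Brownian motion on $[0,1]$ independent of $\F_{t_i}$.
Apply Lemma \ref{dbl} to $\beta_i$, and call the resulting variable $S_i$. Put
$N_i(t)=N(\sigma_i(t)\wedge1)$ for $t\geq t_i$, and $N_i=1$ before $t_i$. Then
$N_i=0$ from $t_{i+1}$ on, and $dN_i=\zeta_i\,dW^1$, where
$\zeta_i=\zeta(\sigma_i)(\varrho/\delta)^{1/2}$ while $0<\sigma_i<1$ and
$\zeta_i=0$ otherwise. Changing variables and using
$\varrho^{s/2}\leq\varrho$, we find
\begin{equation}\label{Ni}
\int_{t_i}^{t_{i+1}}\varrho N_i^m\,dt\leq C_m\delta,\qquad
\int_{t_i}^{t_{i+1}}|\zeta_i|^s\,dt\leq C_s\delta^{1-s/2}.
\end{equation}
Also $\sup N_i+\|\zeta_i\|_{L^2(\T)}=S_i$, which is independent of $\F_{t_i}$.

\emph{Step 2: the correction.} Let $\xi_n=\E(\xi\mid\F_{t_{n-1}})$. The
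filtration is left continuous, so $\E\|\xi_n-\xi\|\to0$. Define the
$\F_{t_i}$-measurable vectors
\[
y_0=x,\qquad y_i=-\int_{t_{i-1}}^{t_i}f\,dr-1_{\{i=n-1\}}\xi_n
\quad(1\leq i\leq n-1),
\]
and the process
\[
w_n(t)=x-\int_0^tf\,dr-\sum_{i=0}^{n-1}y_i\big(1-N_i(t)\big).
\]
Thus $dw_n=-f\,dt+z_n\,dW^1$ with $z_n=\sum_iy_i\zeta_i$. For
$t_i\leq t\leq t_{i+1}$ the sum telescopes:
\begin{equation}\label{tele}
w_n(t)=y_iN_i(t)-\int_{t_i}^tf\,dr+1_{\{i=n-1\}}\xi_n.
\end{equation}
Hence $w_n(0)=x$ and $\E\|w_n(T)-\xi\|\to0$.

We have $\|y_i\|\leq C\delta$ for $0<i<n-1$, and $\|y_0\|,\|y_{n-1}\|\leq C$.
By (\ref{Ni}), almost surely,
\begin{align*}
\sum_i\int_{t_i}^{t_{i+1}}\varrho\,\|y_iN_i\|_D^m\,dt
&\leq C\delta(n\delta^m+2),\\
\int_0^T\|z_n\|^s\,dt&\leq C\delta^{1-s/2}(n\delta^s+2).
\end{align*}
Both bounds tend to zero when $1\leq s<2$. The last two terms of (\ref{tele})
are bounded by $C(\delta+1_{[T-\delta,T]}(t))$. Consequently
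\begin{equation}\label{small}
\E\|w_n\|_{L^m(\T;D)}^2+\E\|z_n\|_{L^s(\T;H)}^2
+\E\int_0^T\varrho\|w_n\|_D^2\,dt\longrightarrow0.
\end{equation}

\emph{Step 3: the tail.} Put $X_n=\|x\|+\|f\|_{L^1(\T;H)}+\|\xi_n\|$, so that
$\sum_i\|y_i\|\leq X_n$. Put also $\Sigma^2=\sum_i\|y_i\|^2S_i^2$. By
(\ref{tele}),
\[
\Lambda_n:=\sup_t\|w_n\|+\|f\|_{L^1(\T;H)}+\|z_n\|_{L^2(\T;H)}
\leq2X_n+2\Sigma.
\]
Fix $\lambda>0$. Let $q_i=\|y_i\|$ if $\sum_{j\leq i}\|y_j\|\leq\lambda$, and
$q_i=0$ otherwise. Then $q_i$ is independent of $S_i$, and
$\sum_iq_i\leq X_n\wedge\lambda$. By Lemma \ref{dbl},
\[
\E\big(q_i^2S_i^2\wedge\lambda^2\big)
=\int_0^\lambda2\mu\,\PP(q_iS_i>\mu)\,d\mu\leq8\lambda\,\E q_i.
\]
On the event $\{X_n\leq\lambda<\Sigma\}$ we have
$\sum_i(q_i^2S_i^2\wedge\lambda^2)\geq\lambda^2$. Therefore
\begin{equation}\label{Ltail}
\PP(\Lambda_n>4\lambda)\leq\PP(X_n>\lambda)+\frac8\lambda\sum_i\E q_i
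\leq\frac9\lambda\big(\E(X\wedge\lambda)+\E\|\xi_n-\xi\|\big).
\end{equation}
In setting {\bf I} the lemma follows, with $w=w_n$ and $n$ large.

\emph{Step 4: setting {\bf II}.} By (\ref{small}), $\A w_n\to0$ in
$L^2(\Omega\times\T;V')$. Let $(\pi_n,\chi_n)$ be given by Lemma \ref{damp} for
$g=\A w_n$. Then $w=w_n+\pi_n$ belongs to $\Sp$, with $a_w=f-\varrho\pi_n$. By
(\ref{dampest}) and the Cauchy--Schwarz inequality,
\[
\Theta_n:=\sup_t\|\pi_n\|+\int_0^T\varrho\|\pi_n\|\,dt
+\|\chi_n\|_{L^2(\T;L_2)}
\]
satisfies $\E\Theta_n\to0$. Moreover
\[
\N{w}\leq\Lambda_n+\Theta_n,\qquad\Err(w)\leq\|w_n(T)-\xi\|+\Theta_n,
\]
and $d(w,0)\to0$ by (\ref{dampest}) and (\ref{small}). Together with
(\ref{Ltail}) and the Markov inequality, this proves the lemma for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rep}]
Let $v$ be $\iota$-regular with $\mathsf{e}_\iota(\Res(v))<\infty$, and let
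$\eta>0$. We claim that there is an $\iota$-regular $v'$ such that
\begin{equation}\label{step}
\begin{gathered}
d(v,v')<\eta,\qquad\mathsf{e}_\iota(\Res(v'))<\eta,\\
\PP(\N{v'-v}>\lambda)\leq\frac{c\,\E(\Res(v)\wedge\lambda)+\eta}{\lambda}
\quad(\lambda>0).
\end{gathered}
\end{equation}
Apply Lemma \ref{corr}, with a tolerance $\eta'$, to the data $x-v(0)$,
$\mathsf{F}[v]-a_v$ and $\mathsf{G}[v]-v(T)$. For them $X=\Res(v)$. By
{\bf R}$_\iota$, choose an $\iota$-regular $v'$ within $\eta'$ of $v+w$. Then
$d(v,v')<2\eta'$ and
\[
\Res(v')\leq\Err(w)+2\N{v'-v-w}+\Delta(v,v').
\]
Since $v$ is $\iota$-regular, (\ref{step}) holds when $\eta'$ is small.

We now iterate, starting from $v^0=\bar v$. Given $v^j$, choose
$0<\eta_j\leq8^{-j-1}\epsilon$, with $\eta_j\leq\eta_{j-1}/2$ if $j\geq1$, so
small that
\begin{equation}\label{ball}
d(v^j,v')\leq2\eta_j\quad\Longrightarrow\quad
\mathsf{e}_\iota(\Delta(v^j,v'))\leq2^{-j}.
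\end{equation}
Let $v^{j+1}$ be given by (\ref{step}) with $v=v^j$ and $\eta=\eta_j$. For
$j\geq1$ we obtain
\[
\PP(\N{v^{j+1}-v^j}>2^{-j})\leq2^j(c\,\eta_{j-1}+\eta_j),
\]
which is summable. By the Borel--Cantelli lemma, $(v^j,a_{v^j},Z_{v^j})$
converges a.s. in $C(\T;H)\times L^1(\T;H)\times L^2(\T;L_2)$. The sequence is
also Cauchy for every $[\,\cdot\,]_s$. We can thus pass to the limit in
(\ref{ito}); in setting {\bf II} we use
$\|\A h\|_{V'}\leq C\varrho^{1/2}\|h\|_V$. The limit $v$ belongs to $\Sp$, and
$d(v^j,v)\leq2\eta_j$ for all $j$. By (\ref{step}) and (\ref{ball}),
\[
\Res(v)\leq\Res(v^j)+2\N{v-v^j}+\Delta(v^j,v)\longrightarrow0
\]
in probability. So $v$ solves (\ref{tp}). Finally, if $\iota=1$,
\begin{align*}
\PP(\N{v-\bar v}>\lambda)
&\leq\sum_{j\geq0}\PP(\N{v^{j+1}-v^j}>2^{-j-1}\lambda)\\
&\leq\frac1\lambda\sum_{j\geq0}2^{j+1}\big(c\,\E\Res(v^j)+\eta_j\big),
\end{align*}
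and $\E\Res(v^j)<\eta_{j-1}$ for $j\geq1$. This gives (\ref{tail}).
\end{proof}

A first consequence concerns nonlinear backward equations. It needs no
monotonicity and no coercivity.

\begin{corollary}\label{nonlin}
In setting {\bf I}, let $f(t,\omega,\cdot,\cdot):D\times L_2\to H$ be
continuous, and progressively measurable in $(t,\omega)$. Suppose that for some
$1\leq s<2$,
\[
\|f(t,v,z)\|\leq\phi(t)+M\big(\|v\|_D^m+\|z\|_2^s\big),
\]
where $M+\int_0^T\phi\,dt<\infty$ a.s. Then for every $x\in H$ and every
$\F_T$-measurable $H$-valued $\xi$ there is $v\in\Sp$ such that
\[
-dv=f(t,v,Z_v)\,dt-Z_v\,dW,\qquad v(0)=x,\quad v(T)=\xi.
\]
\end{corollary}
\begin{proof}
Take $\mathsf{F}[v]=f(\cdot,v,Z_v)$ and $\mathsf{G}[v]=\xi$. A $d$-convergent
sequence has a subsequence converging a.s. in $L^m(\T;D)\times L^s(\T;L_2)$.
For almost every $\omega$, the superposition by $f$ is continuous from this
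space to $L^1(\T;H)$. So every point is $0$-regular, and Theorem \ref{rep}
applies.
\end{proof}

The growth in $z$ cannot be quadratic. Indeed, for $H=\mathbb{R}$ and
$f=\frac12\|z\|_2^2$, the process $e^v$ is a positive local martingale, which
forces $\E e^\xi\leq e^x$.

\section{The Adjoint Equation}
Fix $\Phi\in\mathcal{U}$, write $u=u_\Phi$, and evaluate $B_u$ and $\Xi_u$
along $(u,\Phi)$. We consider (\ref{adj}) with general data:
\begin{equation}\label{adjg}
v(t)=\xi+\int_t^T\big(B_u^*v+\Xi_u^*Z+f\big)dr-\int_t^TZ\,dW.
\end{equation}

\begin{definition}
A \emph{solution} of (\ref{adjg}) is a pair $(v,Z)$ such that
$v\in L^2(\Omega\times\T;V)$ has continuous paths in $H$,
$\int_0^T\|Z\|_2^2dt<\infty$ a.s., and (\ref{adjg}) holds in $V'$ for all $t$,
a.s. The solution is \emph{subquadratic} if $Z\in L^s(\Omega\times\T;L_2)$ for
every $1\leq s<2$.
\end{definition}

\begin{theorem}\label{thadj}
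Assume {\bf A1}--{\bf A4}. Let $\Phi\in\mathcal{U}$, let $\xi$ be any
$\F_T$-measurable $H$-valued variable, and let $f$ be any process with paths in
$L^1(\T;H)$. Then for every $x\in H$, equation (\ref{adjg}) has a subquadratic
solution with $v(0)=x$.

Suppose also that $E_0=\|x\|+\E\|\xi\|+\E\int_0^T\|f\|\,dt$ is finite, as it is
for (\ref{adj}) under {\bf H1}. Then for each $\epsilon>0$ the solution can be
chosen so that
\begin{equation}\label{weakL1}
\PP\Big(\sup_t\|v(t)\|+\|Z\|_{L^2(\T;L_2)}>\lambda\Big)
\leq\frac{c\,(E_0+\epsilon)}{\lambda},\qquad\lambda>0,
\end{equation}
with an absolute constant $c$.
\end{theorem}
\begin{proof}
Take $\A=B_u^*$, $\varrho=\rho(u)$ and $\kappa=K(1+\|u\|^k)$. Differentiating
{\bf A2} at $h=0$ gives the first inequality of (\ref{Aass}), and {\bf A4}
gives the second. By (\ref{mom}) we are in setting {\bf II}.

Put $\mathsf{F}[v]=\Xi_u^*Z_v+f$ and $\mathsf{G}[v]=\xi$. Then
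$\E\Delta(v,v')\leq K[v-v']_1$, so every point is regular for both values of
$\iota$. Apply Theorem \ref{rep} with $\bar v=0$, for which
$\E\Res(\bar v)=E_0$.
\end{proof}

We now show that neither the exponent $s<2$ nor the weak $L^1$ bound can be
replaced by its endpoint version. Consider Example \ref{ns} on the torus
$(\mathbb{R}/2\pi\mathbb{Z})^2$, with normalized measure and any $\nu>0$. Let
$T=2$, let $W$ be real, and let $\Oo_1=[0,1]$. With the shear flow
$g=(\sin3x_2,0)$, the state equation is
\begin{equation}\label{ex}
du=(B_0(u)+\Phi g)\,dt+1_{\{t\leq1\}}u\,dW,\qquad u(0)=g.
\end{equation}
We use the orthonormal functions $\phi_0=\sqrt2\cos2x_1$ and
\[
\phi_j=2\sin2x_1\sin3jx_2\ \ (j\text{ odd}),\qquad
\phi_j=2\cos2x_1\cos3jx_2\ \ (j\geq2\text{ even}).
\]
The costs are $\mathcal{L}=\Phi^2/2$ and
$\mathcal{K}(u)=\int(\phi_0-\phi_1)\operatorname{curl}u$. The latter is a
bounded linear functional on $H$.

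\begin{proposition}\label{sharp}
This problem satisfies {\bf A1}--{\bf A4} and {\bf H1}, and $\Phi=0$ is
optimal. For every $\Phi\in\mathcal{U}$, every solution of (\ref{adj}) has
$\E\|Z\|_{L^2(\T;L_2)}=\infty$. In particular no solution is square integrable.
\end{proposition}

The example rests on the instability of Kolmogorov flows \cite{MS}. That rare
excursions can destroy the moments of a derivative is known from \cite{HHJ}.

\begin{proof}
The hypotheses hold by Example \ref{ns}. The state is $u=\alpha g$, where
\[
d\alpha=(-9\nu\alpha+\Phi)\,dt+1_{\{t\leq1\}}\alpha\,dW,\qquad\alpha(0)=1.
\]
Since $\mathcal{K}(g)=0$, the zero control is optimal. For any control and
$1\leq t\leq2$,
\begin{equation}\label{amp}
e^{W(1)-1/2-18\nu}\leq\alpha(t)\leq\alpha(1)+1.
\end{equation}

On $[1,2]$ let $P$ be the pathwise solution of $P'=B_u(u)P$ with
$\operatorname{curl}P(1)=\phi_0$. It is adapted and smooth in space, and it is
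bounded in $H$ on each event $\{\alpha(1)\leq n\}$. Its vorticity $w$ satisfies
\[
w'=\nu\Delta w+\alpha R\big(w-9(-\Delta)^{-1}w\big),\qquad
R=-\sin3x_2\,\partial_1 .
\]
The operator $R$ is skew-symmetric, and
\[
R\phi_0=\sqrt2\phi_1,\qquad R\phi_1=\phi_2-\sqrt2\phi_0,\qquad
R\phi_j=\phi_{j+1}-\phi_{j-1}\quad(j\geq2).
\]
Hence $w=\sum_jy_j\phi_j$. Put $\lambda_j=4+9j^2$ and $\mu_j=1-9/\lambda_j$.
Then $\mu_0=-5/4$, $\mu_1=4/13$, $\mu_2=31/40$, and $\mu_j>0$ for all $j\geq1$.

Let $Q=\sum_j\mu_jy_j^2$. By skew-symmetry and the inequality
$(\lambda_j-9)\mu_j\geq0$,
\[
Q'=-2\nu\sum_j\lambda_j\mu_jy_j^2\leq-18\nu Q.
\]
As $Q(1)<0$, we have $Q<0$ on $[1,2]$. It follows that $y_0$ stays positive and
that $|\mu_2y_2|\leq(5\mu_2/4)^{1/2}y_0\leq y_0$. With $z=-y_1$, the first two
coordinates of the equation give
\begin{align*}
z'&=-13\nu z+\alpha\Big(\frac{5\sqrt2}{4}y_0+\mu_2y_2\Big)
\geq-13\nu z+\frac25\alpha y_0,\\
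y_0'&=-4\nu y_0+\frac{4\sqrt2}{13}\alpha z.
\end{align*}
Thus $z\geq0$ and $(y_0+z)'\geq(\frac25\alpha-13\nu)(y_0+z)$. By (\ref{amp}),
for some $c_\nu>0$,
\begin{equation}\label{grow}
\mathcal{K}(P(2))=y_0(2)+z(2)\geq\exp\big(c_\nu e^{W(1)}-13\nu\big).
\end{equation}

Suppose that $(v,Z)$ solves (\ref{adj}) and $\E\|Z\|_{L^2(\T;L_2)}<\infty$. On
$[1,2]$ the product rule gives $d(v,P)=(P,Z\,dW)$. On each event
$\{\alpha(1)\leq n\}\in\F_1$ this is a true martingale, by BDG. Hence
$(v(1),P(1))$ is at least the right side of (\ref{grow}), whose expectation is
infinite.

On the other hand, test (\ref{adj}) on $[0,1]$ against the fixed vector $P(1)$.
Every term is integrable, by (\ref{mom}), BDG and
$v\in L^2(\Omega\times\T;V)$. So $(v(1),P(1))$ is integrable, a contradiction.
\end{proof}

\section{Extremals of the stochastic maximum principle}
The Hamiltonian of the problem is
\[
\mathcal{H}(t,u,\Phi,v,Z)=\mathcal{L}(u,\Phi)+\langle B(t,u,\Phi),v\rangle
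+\langle\Xi(t,u),Z\rangle_2 .
\]

\begin{definition}
An \emph{extremal} is a triple $(\Phi,v,Z)$ such that $\Phi\in\mathcal{U}$, the
pair $(v,Z)$ is a subquadratic solution of (\ref{adj}) along $(u_\Phi,\Phi)$,
and for a.e. $(t,\omega)$
\begin{equation}\label{max}
\mathcal{H}(t,u_\Phi(t),\Phi(t),v(t),Z(t))
=\min_{\Psi\in\Oo_1}\mathcal{H}(t,u_\Phi(t),\Psi,v(t),Z(t)).
\end{equation}
\end{definition}

Equations (\ref{state}), (\ref{adj}) and (\ref{max}) form a coupled
forward--backward system. We solve it under two further conditions.
\begin{enumerate}
\item[{\bf A5})] (Additive control) $B(t,u,\Phi)=B_0(t,u)+b(\Phi)$ and
$\mathcal{L}(u,\Phi)=\mathcal{L}_0(u)+\ell(\Phi)$, and one of the following
holds:
\begin{enumerate}
\item[(i)] $\Oo_1$ is compact, and $b:\Oo_1\to V'$ and $\ell$ are continuous;
\item[(ii)] $\Oo_1$ is closed, bounded and convex, $b(\Phi)=G\Phi$ for a
bounded linear map $G:\Oo\to V'$, and $\ell(\Phi)=\frac12\|\Phi\|_\Oo^2$.
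\end{enumerate}
\item[{\bf A6})] (Semilinear structure) There is a separable Banach space $D$,
continuously and densely embedded in $V$, such that $B_u(t,u)^*v\in H$ for
$v\in D$, with
\[
\|B_u(t,u)^*v\|\leq\rho(u)^{1/2}\|v\|_D .
\]
For $v\in D$ and $z\in L_2$, the maps $V\ni u\mapsto B_u(t,u)^*v$ and
$H\ni u\mapsto\Xi_u(t,u)^*z$ are continuous with values in $H$.
\end{enumerate}
By (\ref{nsder}), the Navier--Stokes drift satisfies {\bf A6} with
$D=V\cap H^2$. So the next theorem applies to it at every viscosity, with any
$C^1$ Lipschitz noise, however degenerate, and with localized or
finite-dimensional forces. It applies in particular to (\ref{ex}), whose
optimality system has no square integrable solution.

\begin{theorem}\label{thext}
Assume {\bf A1}--{\bf A6} and {\bf H1}.
\begin{enumerate}
\item[(a)] For every $x\in H$, $\hat v\in L^2(\Omega\times\T;D)$ and
$\epsilon>0$ there is an extremal $(\Phi,v,Z)$ with $v(0)=x$,
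$\|v-\hat v\|_{L^2(\Omega\times\T;D)}<\epsilon$ and
\begin{equation}\label{exttail}
\sup_{\lambda>0}\ \lambda\,
\PP\Big(\sup_t\|v(t)\|+\|Z\|_{L^2(\T;L_2)}>\lambda\Big)<\infty.
\end{equation}
\item[(b)] Suppose that {\bf A5}(ii) holds and $G$ is injective, or that
$\Oo_1$ is finite and the points $b(\Phi)$, $\Phi\in\Oo_1$, are distinct
vertices of their convex hull. Then the controls of the extremals satisfying
(\ref{exttail}) are dense in $\mathcal{U}$ for the norm of
$L^2(\Omega\times\T;\Oo)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the minimizer.} For $y\in D$ let $\Gamma(y)$ be a minimizer of
$\langle b(\Phi),y\rangle+\ell(\Phi)$ over $\Oo_1$. In case (ii), $\Gamma(y)$
is the projection of $-G^*y$ onto $\Oo_1$, and $\Gamma$ is continuous. In case
(i) we take a Borel selection. Let $D_0$ be the set of points where
$b\circ\Gamma:D\to V'$ is continuous. Let $\mu$ be a Gaussian measure on $D$
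with full support. We claim that
\begin{equation}\label{null}
\mu\{y:y_0+y\in D_0\}=1\qquad\text{for every }y_0\in D.
\end{equation}

Only case (i) needs a proof. The minimum value is a concave Lipschitz function
of $y$, and $b(\Phi)$ is a supergradient for each minimizer $\Phi$. Where this
function is G\^ateaux differentiable, all minimizers therefore have the same
image under $b$. By compactness of $\Oo_1$, such a point belongs to $D_0$. Now
a Lipschitz function on a separable Banach space is G\^ateaux differentiable
almost everywhere for each nondegenerate Gaussian measure \cite{Ph}. This
proves (\ref{null}).

\emph{Step 2: regular points.} We use setting {\bf I} with $m=2$. For $v\in\Sp$
let $u=u_{\Gamma(v)}$, and define
\[
\mathsf{F}[v]=B_u(\cdot,u)^*v+\Xi_u(\cdot,u)^*Z_v+\nabla\mathcal{L}_0(u),
\qquad\mathsf{G}[v]=\nabla\mathcal{K}(u(T)).
\]
Both are integrable, by {\bf A6} and (\ref{mom}). If $v$ solves (\ref{tp}),
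then $(\Gamma(v),v,Z_v)$ is an extremal.

Suppose that $v(t)\in D_0$ for a.e. $(t,\omega)$, and let $d(v_n,v)\to0$. Then
$b(\Gamma(v_n))\to b(\Gamma(v))$ in measure. Since $b$ is bounded, the
convergence holds in $L^2(\Omega\times\T;V')$. By Theorem \ref{fw}, the
corresponding states $u_n$ converge to $u$ in probability in
$C(\T;H)\cap L^2(\T;V)$. By {\bf A6} and {\bf H1},
$\mathsf{F}[v_n]\to\mathsf{F}[v]$ and $\mathsf{G}[v_n]\to\mathsf{G}[v]$ in
measure. Moreover
\[
\|\mathsf{F}[v_n]\|\leq\rho(u_n)^{1/2}\|v_n\|_D+K\|Z_{v_n}\|_2
+K(1+\|u_n\|^k).
\]
The right side is uniformly integrable on $\Omega\times\T$. Indeed,
$\rho(u_n)^{1/2}$ and $\|u_n\|^k$ are bounded in $L^2$, while $\|v_n\|_D$
converges in $L^2$ and $\|Z_{v_n}\|_2$ converges in $L^1$. The variables
$\mathsf{G}[v_n]$ are bounded in $L^2(\Omega;H)$. By Vitali's theorem
$\E\Delta(v_n,v)\to0$, so $v$ is $1$-regular.

Now let $v\in\Sp$ be arbitrary. By (\ref{null}) and Fubini's theorem, $v+y$ is
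$1$-regular for $\mu$-almost every constant $y\in D$. Such $y$ can be taken
arbitrarily small. Hence {\bf R}$_1$ holds.

\emph{Step 3: proof of (a).} Truncate $\hat v$ and average it over a short
preceding time interval. This approximates it in $L^2(\Omega\times\T;D)$ by a
bounded process with a bounded time derivative. After adding a small constant,
we obtain a $1$-regular $\bar v\in\Sp$ near $\hat v$, with $\N{\bar v}$ bounded
and $\E\Res(\bar v)<\infty$. Theorem \ref{rep} with $\iota=1$ gives (a).

\emph{Step 4: proof of (b).} In both cases, the values of $\Gamma$ at its
points of continuity are dense in $\Oo_1$. In the first case this holds because
$G^*D$ is dense in $\Oo$. In the second case, each vertex is the strict
minimizer of $\langle\cdot,y\rangle$ among the vertices, for some $y\in D$.
Then $\Gamma$ equals the corresponding point of $\Oo_1$ near a large multiple
of $y$.

Given $\Psi\in\mathcal{U}$, we can therefore find a process $\hat v$, taking
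finitely many values, each a point of continuity of $\Gamma$, such that
$\Gamma(\hat v)$ is as close to $\Psi$ as we wish. By (a) there are extremals
$(\Gamma(v_n),v_n,Z_n)$ with $v_n\to\hat v$ in $L^2(\Omega\times\T;D)$. Then
$\Gamma(v_n)\to\Gamma(\hat v)$ in measure, and hence in $L^2$, since $\Oo_1$ is
bounded.
\end{proof}

Under {\bf A5} the cost is continuous on $\mathcal{U}$, by Theorem \ref{fw}. In
the situation of (b), both $\inf\mathcal{J}$ and $\sup\mathcal{J}$ are thus
approached along extremals.

Our last result shows that this density can disappear as soon as the tail in
(\ref{exttail}) is $o(1/\lambda)$. It combines the classical sufficiency
argument with the known link between such tails and the martingale property
\cite{AGY}.

\begin{proposition}\label{rigid}
Assume {\bf A1}--{\bf A5} and {\bf H1}. Suppose that $B_0$ is linear in $u$,
that $\Xi$ does not depend on $u$, and that $\mathcal{L}_0$ and $\mathcal{K}$
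are convex. There is a constant $C_0$ such that every extremal satisfies
\[
\mathcal{J}(\Phi)-\inf_{\mathcal{U}}\mathcal{J}
\leq C_0\liminf_{\lambda\to\infty}\lambda\,
\PP\Big(\sup_t\|v(t)\|>\lambda\Big).
\]
Moreover, if $Z\in L^2(\Omega\times\T;L_2)$, then $\Phi$ is optimal.
\end{proposition}
\begin{proof}
Let $\Psi\in\mathcal{U}$ and $y=u_\Psi-u_\Phi$. Then
$y'=B_0y+b(\Psi)-b(\Phi)$ and $y(0)=0$. By {\bf A2} at $u=0$, we have
$\sup_t\|y(t)\|\leq C_0$ for a deterministic constant that does not depend on
the controls. Put
\[
Y(t)=(v(t),y(t))+\int_0^t\big[(\nabla\mathcal{L}_0(u_\Phi),y)
+\ell(\Psi)-\ell(\Phi)\big]dr.
\]
Convexity gives $\E Y(T)\leq\mathcal{J}(\Psi)-\mathcal{J}(\Phi)$. By the It\^o
formula,
\[
dY=\big[\langle b(\Psi)-b(\Phi),v\rangle+\ell(\Psi)-\ell(\Phi)\big]dt
+(y,Z\,dW),\qquad Y(0)=0.
\]
The drift is nonnegative by (\ref{max}). If $Z$ is square integrable, it
follows that $\E Y(T)\geq0$, and $\Phi$ is optimal.

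In general, let $\lambda>\|v(0)\|$ and
$\tau_\lambda=\inf\{t:\|v(t)\|>\lambda\}\wedge T$. The process $Y$ stopped at
$\tau_\lambda$ is dominated by an integrable variable, so
$\E Y(\tau_\lambda)\geq0$. Let $\Omega_\lambda=\{\sup_t\|v\|>\lambda\}$.
Outside $\Omega_\lambda$ we have $\tau_\lambda=T$. On $\Omega_\lambda$ we have
$(v,y)(\tau_\lambda)\leq C_0\lambda$. Since $\PP(\Omega_\lambda)\to0$,
dominated convergence gives
\[
0\leq\E Y(T)+C_0\liminf_{\lambda\to\infty}\lambda\PP(\Omega_\lambda).
\]
As $\Psi$ is arbitrary, the proposition follows.
\end{proof}

\end{document}
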